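# Laplace's method and BIC for least absolute values with a Gaussian design, up to proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the marginal likelihood, under a flat prior, of a linear regression with $n$ observations and $p$ explanatory variables. The loss is the absolute value, or any fixed convex, Lipschitz and coercive function. The design is Gaussian and independent of the noise, and the empirical distribution of the noise is assumed close to a bounded positive density. We give a Laplace formula, computed from the data by one convex minimization, whose relative error tends to zero in probability when $p/\log^5 n\to\infty$ and $\limsup p/n<1$. No differentiability of the loss is needed. We deduce a corrected BIC that recovers the posterior probabilities of a bounded number of such models.

**Keywords:** Laplace's method; BIC criterion; Least absolute values regression; High dimension; Log-concave measures

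## 1 Introduction

Suppose that a sample $Y=(Y_1,\dots,Y_n)$ is observed and that finitely many regression models compete to explain it. Following Schwarz [18], one selects the model with the largest posterior probability. For a linear model with regressors $X_i\in\mathbb R^{p+1}$, a loss $\rho$ and a flat prior, this probability is proportional to

$$Z_n=\int_{\mathbb R^{p+1}}\exp\Big(-\sum_{i=1}^n\rho(Y_i-X_i'\theta)\Big)\,d\theta. \tag{1.1}$$

Laplace's method evaluates $Z_n$ from the value and the Hessian of the exponent at its maximum. The BIC keeps the two leading terms of the result.

For least absolute values, $\rho=\lambda|\cdot|$, this Hessian vanishes almost everywhere. Bardet [3] asked whether the method survives. For fixed $p$, a random design and weakly dependent noise, he obtained the usual formula up to a factor bounded in probability, and hence the usual penalty. Nava and Sigrist [13] obtain a vanishing relative error, also in fixed dimension, from the curvature of the expected loss.

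In growing dimension, the expansions we know of require smoothness; see Shun and McCullagh [20] and Tang and Reid [22]. The strongest is due to Katsevich and Katsevich [11]. Using Taylor expansions of order $2L+2$, they compute the logarithm of a Laplace integral with error $O(p^{L+1}/n^L)$, which vanishes when $p=o(n^{L/(L+1)})$. When $p$ is proportional to $n$, mean field methods give the logarithm of related integrals with an error $o(n)$ [19, 2, 16]. Posterior probabilities require an error $o(1)$.

The purpose of this paper is to reach that accuracy without differentiability, and up to $p=(1-c)n$ for any $c>0$. We assume a Gaussian design, an independent noise with a regular empirical distribution, and $p\gg\log^5n$. We replace $\rho$ by a smoothed loss with a bandwidth $\sigma$, and treat $\log\sigma$ as one more parameter. The resulting criterion is jointly convex. Theorem 1 expresses $Z_n$ through its minimizer and its Hessian.

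Several ingredients come from elsewhere. The criterion is a free energy of Thouless–Anderson–Palmer type [23, 12]. Replacing each likelihood factor by a Gaussian one with two matched moments is the principle of expectation consistent inference [15]. Second moments conditional on a critical point or on an iterative approximation of it are used for spin glasses in [21, 4, 8, 10], and the accounting of fluctuations of order one goes back to [1]. Our convexity proof adapts the argument of [6]. Convexity then controls the second moment at all overlaps, and this is why $p/n$ need not be small.

Section 2 states the Laplace formula and Section 3 applies it to model selection. The proofs are in Section 4.

## 2 A Laplace formula for convex Lipschitz losses

### 2.1 Notation and assumptions

The loss $\rho:\mathbb R\to\mathbb R$ is fixed, convex and $\Lambda$-Lipschitz, and tends to $+\infty$ at $\pm\infty$. Examples are $\lambda|\cdot|$, the quantile losses and Huber's loss. Its second derivative $\rho''$ is a finite nonzero measure. We observe

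$$Y_i=X_i'\theta^*+\varepsilon_i,\qquad X_i=(1,X_i^{(1)},\dots,X_i^{(p)})',\qquad 1\le i\le n.$$

The vectors $(X_i^{(1)},\dots,X_i^{(p)})$ are i.i.d. Gaussian, with any mean and any invertible covariance $\Gamma$, and are independent of $(\varepsilon_i)$. We write $X$ for the matrix with rows $X_i'$. Everything except $\rho$ may depend on $n$, and we assume

$$p/\log^5 n\to\infty,\qquad \limsup p/n<1. \tag{2.1}$$

**Class RN:** *The noise belongs to Class RN (Regular Noise) if there is a tight sequence of probability densities $f_n$, uniformly bounded above on $\mathbb R$ and uniformly bounded away from zero on each compact set, such that*

$$\Delta_n:=\sup_{I\text{ interval}}\Big|\frac1n\#\{i:\varepsilon_i\in I\}-\int_If_n\Big|$$

*is both $o_P(1)$ and $O_P(\sqrt{p/n})$.*

No moment or symmetry is required. Consider a stationary noise whose marginal density is bounded, continuous and positive. It belongs to Class RN if it is i.i.d., or strongly mixing with summable coefficients, since then $\Delta_n=O_P(n^{-1/2}\log n)$ [17, Proposition 7.1]. If $\liminf p/n>0$, ergodicity is enough.

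### 2.2 A smoothed loss

Throughout, $\xi$ is a standard Gaussian variable and $\sigma=e^s$. For $(r,s)\in\mathbb R^2$, define

$$R(r,s)=-\min_{u\in\mathbb R}\ \log \mathbb E\exp\big(-\rho(r+\sigma\xi)+u\sigma\xi\big). \tag{2.2}$$

At the optimal $u$, the law of $\xi$ reweighted by this exponential is centered. Let $v(r,s)$ be its variance. Our criterion is

$$\mathcal S(\theta,s)=\sum_{i=1}^nR(Y_i-X_i'\theta,s)-(p+1)s .$$

**Lemma 1.** *The function $R$ is smooth, its Hessian is positive definite, and $\partial_sR=1-v\in(0,1)$. For a constant $C$ depending only on $\rho$,*

$$\max\{\rho(r),\,s-C\}\le R(r,s)\le \mathbb E\rho(r+\sigma\xi)\le\rho(r)+\Lambda\sigma. \tag{2.3}$$

*If $X$ has rank $p+1<n$, then $\mathcal S$ has a unique minimizer $(\hat\theta,\hat s)$.*

For $\rho=\lambda|\cdot|$, with $\Phi$ the Gaussian distribution function,

$$R(r,s)=-\frac{\lambda^2\sigma^2}2-\min_z\Big\{\frac{(z-r)^2}{2\sigma^2}+\log\Big[e^{-\lambda z}\Phi\Big(\frac z\sigma-\lambda\sigma\Big)+e^{\lambda z}\Phi\Big(-\frac z\sigma-\lambda\sigma\Big)\Big]\Big\}.$$

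### 2.3 Laplace's method up to proportional dimension

Put $R_i=R(Y_i-X_i'\hat\theta,\hat s)$ and $v_i=v(Y_i-X_i'\hat\theta,\hat s)$, and define

$$\widehat Z_n=(2\pi)^{\frac{p+1}2}\exp\Big(-\sum_{i=1}^nR_i\Big)\left(\frac{2\sum_{i=1}^nv_i(1-v_i)}{\big(\prod_{i=1}^nv_i\big)\,\det\nabla^2\mathcal S(\hat\theta,\hat s)}\right)^{1/2}. \tag{2.4}$$

The Hessian is taken in all $p+2$ variables.

**Theorem 1.** *Let the loss and the Gaussian design be as in Section 2.1. If (2.1) holds and the noise belongs to Class RN, then*

$$Z_n/\widehat Z_n\longrightarrow1\quad\text{in probability.}$$

**Remark 1.** Formula (2.4) uses only $X$, $Y$ and $\rho$. Neither $\Gamma$ nor the noise density has to be estimated. For the quadratic loss $\rho(r)=r^2/2$ one finds $R=r^2/2+\frac12\log(1+\sigma^2)$ and $v=(1+\sigma^2)^{-1}$, and then $\widehat Z_n=Z_n$ exactly.

## 3 BIC with many explanatory variables

Let $\mathcal M$ be a family of models of bounded cardinality, with equal prior weights. Each model $m$ contains the intercept and $p_m$ of the jointly Gaussian variables, with covariance $\Gamma_m$. The models need not be nested, and need not contain the true regression function. Write $Z_n(m)$ and $\widehat Z_n(m)$ for (1.1) and (2.4) in model $m$, so that $P(m\mid Y)\propto Z_n(m)$. Define

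$$BIC^*(m)=-2\log\widehat Z_n(m),\qquad BIC(m)=2\min_\theta\sum_{i=1}^n\rho(Y_i-X_{m,i}'\theta)+(p_m+1)\log n .$$

**Corollary 1.** *Assume that, for each $m\in\mathcal M$, (2.1) and Class RN hold with $p=p_m$, and that the conditional variance of $X_1'\theta^*$ given the variables of $m$ is bounded. Then*

$$-2\log Z_n(m)=BIC^*(m)+o_P(1)=BIC(m)+\log\det\Gamma_m+O_P(p_m),$$

*and therefore*

$$P(m\mid Y)=(1+o_P(1))\,\frac{e^{-BIC^*(m)/2}}{\sum_{m'\in\mathcal M}e^{-BIC^*(m')/2}}.$$

Thus the penalty $\log n$ per parameter keeps its form in the whole range (2.1), and $BIC^*$ supplies all the remaining terms that do not vanish.

**Remark 2.** The proof uses the Gaussian design in an essential way, and we make no claim for other designs. The scale of the loss is fixed. Integration over an unknown scale, as in [3, Proposition 2], is not treated.

## 4 Proofs

The positive constants $c,C$ may change from line to line. We write $\gamma$ for the standard Gaussian measure and $\varphi$ for its density. The symbol $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the norm of $L^2(\gamma)$ or the operator norm. The standard Gaussian and empirical process inequalities used below can be found in [5, 24].

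### 4.1 Proof of Lemma 1

The function minimized in (2.2) is smooth in $(r,s,u)$, as is seen by moving the parameters into the Gaussian kernel. It is strictly convex and coercive in $u$. So its minimizer $u=u(r,s)$ and $R$ are smooth. Fix $(r,s)$ and put

$$F(x)=\exp\big(R(r,s)-\rho(r+\sigma x)+u\sigma x\big),\qquad\psi=-(\log F)',\qquad\nu=F\gamma .$$

Then $\nu$ is a centered probability measure of variance $v$. Set $a=1-v$ and $b=\nu(x^3)$. The function $\psi$ is bounded, nondecreasing and not constant. Integration by parts gives $\nu(\psi)=0$ and $a=\nu(x\psi)>0$. In particular $|u|\le\Lambda$ and $|\psi|\le2\Lambda\sigma$.

*Derivatives.* Define

$$\Psi(\mu,\tau)=\log\mathbb EF(\mu+e^\tau\xi),\qquad\tilde R(x,\tau)=R(r+\sigma x,s+\tau)-R(r,s)-u\sigma x .$$

Absorbing the linear term of (2.2) into the Gaussian mean gives

$$\tilde R(x,\tau)=\max_\mu\big\{-\Psi(\mu,\tau)-\tfrac12e^{-2\tau}(\mu-x)^2\big\}. \tag{4.1}$$

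The maximum is attained at $\mu$ exactly when the law proportional to $F\cdot\mathcal N(\mu,e^{2\tau})$ has mean $x$. Since $e^{\Psi}=\nu\big(\exp(x^2/2-e^{-2\tau}(x-\mu)^2/2-\tau)\big)$, the expansions to second order at the origin are $\Psi\approx-a\tau-\frac12J$ and, by (4.1), $\tilde R\approx a\tau+\frac12H$. Here

$$J(\mu,\tau)=\mu^2+2v\tau^2-\operatorname{Var}_\nu(\mu x+\tau x^2),\qquad H(\mu,\tau)=J(\mu,\tau)+\frac{(a\mu-b\tau)^2}v. \tag{4.2}$$

Thus $\partial_rR=u$ and $\partial_sR=a$, and $H$ is the Hessian of $R$ in the variables $(r/\sigma,s)$.

*Positivity of $J$.* Let $\phi=\mu x+\tau x^2$, and let $\chi$ be the solution of polynomial growth of $(x+\psi)\chi-\chi'=\phi-\nu(\phi)$. Integration by parts gives both $\operatorname{Var}_\nu\phi=\nu(\phi'\chi)$ and

$$\operatorname{Var}_\nu\phi=\nu(\chi'^2)+\nu(\chi^2)+\int\chi^2F\varphi\,d\psi\ \ge\ 2\operatorname{Var}_\nu\chi+\nu(\chi)^2 .$$

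The last step uses the Brascamp–Lieb inequality $\operatorname{Var}_\nu\chi\le\nu(\chi'^2)$. Writing $\operatorname{Var}_\nu\phi=2\nu(\phi'\chi)-\operatorname{Var}_\nu\phi$, we get

$$J(\mu,\tau)\ge(\nu(\chi)-\mu)^2+2\operatorname{Var}_\nu(\chi-\tau x).$$

If $J(\mu,\tau)=0$, then $\chi=\mu+\tau x$, so $(\mu+\tau x)\psi(x)=\tau a$ almost everywhere. Since $\psi$ is bounded and not zero, this forces $\tau=\mu=0$. Hence $J$ and $H$ are positive definite.

Consequently $\tilde R(x,\tau)\ge a\tau$, strictly if $\tau\neq0$. Every $\mu$ is the maximizer in (4.1) for some $x$, so

$$\Psi(\mu,\tau)\le-a\tau\quad\text{for all }(\mu,\tau),\text{ strictly if }\tau\ne0. \tag{4.3}$$

*Bounds and existence.* The lower bounds in (2.3) follow by taking $u\in\partial\rho(r)$ and $u=0$ in (2.2). The upper bounds follow from Jensen's inequality and the Lipschitz property. For $\vartheta\in(0,1)$ we deduce

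$$R(r,s)\ge(1-\vartheta)\rho(r)+\vartheta\max(s,0)-C. \tag{4.4}$$

Since $\rho(r)\ge c|r|-C$, the choice $\vartheta>(p+1)/n$ shows that $\mathcal S$ is coercive. It is also strictly convex. ∎

### 4.2 Estimates for one observation

Keep the notation above, and set

$$\alpha=\int e^{-|x|}d\psi(x)=\sigma\int e^{-|y-r|/\sigma}\rho''(dy)\le2\Lambda\sigma,\qquad k_M=\sigma\rho''([r-M\sigma,r+M\sigma]).$$

**Lemma 2.** *If $\sigma$ is bounded above, the following hold uniformly in $r$.*

1. *We have $ce^{-C|x|}\le F\le C$, $v\ge c$ and $|F-1|\le C\alpha e^{|x|}$. The derivatives of $\Psi$ of orders one to three are $O(\alpha)$ on $[-1,1]^2$. In particular $a$, $b$ and the coefficients of $J$ and $H$ are $O(\alpha)$.*
2. *We have $R(r,s)\le\rho(r)+C\alpha$ and $a\ge ck_1$.*
3. *We have $J(\mu,\tau)\ge(c_Mk_M-C\alpha^2)(\mu^2+\tau^2)$, with $c_M>0$.*

*Proof.* The function $\log F$ is $C$-Lipschitz, $\mathbb EF(\xi)=1$, and $\mathbb EF(\mu+\xi)\le1$ by (4.3). This gives the bounds on $F$, hence the bound on $v$. Next, $|\psi(x)-\psi(0)|\le\alpha e^{|x|}$ and $\nu(\psi)=0$ give $|\psi|\le C\alpha e^{|x|}$. By integration, the same bound holds for $|F-1|$ and $|\log F|$. Differentiating the Gaussian kernel in $e^\Psi=1+\mathbb E(F-1)(\mu+e^\tau\xi)$ completes item 1.

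For item 2, use $\mathbb E\rho(r+\sigma\xi)-\rho(r)=\int\mathbb E(\xi-|x|)_+\,d\psi(x)$ and $a=\nu\big(x(\psi(x)-\psi(0))\big)$.

Finally, $|F-1-\log F|\le C\alpha^2e^{2|x|}$. So the Hessians at the origin of $\Psi$ and of $\mathbb E\log F(\mu+e^\tau\xi)$ differ by $O(\alpha^2)$. The second Hessian is the form $-\int((\mu+\tau x)^2+\tau^2)\varphi\,d\psi$, which gives item 3. ∎

For standard Gaussian variables $\xi,\xi_\zeta$ with correlation $\zeta$, put $\kappa(\zeta)=\mathbb E[F(\xi)F(\xi_\zeta)]$. If $c_k$ are the coefficients of $F$ in the orthonormal Hermite basis, then

$$\kappa(\zeta)=\sum_kc_k^2\zeta^k,\qquad c_0=1,\quad c_1=0,\quad c_2^2=a^2/2 .$$

Conditioning on $\xi$ and applying (4.3) with $e^{2\tau}=1-\zeta^2$ gives the key inequality

$$\kappa(\zeta)<(1-\zeta^2)^{-a/2}\qquad(0<|\zeta|<1). \tag{4.5}$$

### 4.3 Estimates at the minimizer

The ratio $Z_n/\widehat Z_n$ is invariant under affine changes of $\theta$. We may therefore assume that $Y=\varepsilon$ and $X=[\mathbf 1,X_\circ]$, where $X_\circ$ has i.i.d. standard Gaussian entries. After a shift of the noise, bounded by tightness, we may also assume that $t\mapsto\int(\rho(y-t)-\rho(y))f_n(y)dy$ is minimal at $0$.

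Put $h=p/n$ and $q=p-1$. Passing to subsequences, assume that $h\to h_0\in[0,1)$. Write $\theta=(\theta_0,\theta_\circ)$. An index $i$ marks a quantity evaluated at $(r_i,s)$, where $r_i=\varepsilon_i-X_i'\theta$. At the minimizer, with $u=(u_i)$,

$$X'u=0,\qquad\sum_ia_i=p+1. \tag{4.6}$$

Set $g=X_\circ\hat\theta_\circ/|\hat\theta_\circ|$ and $B=[\mathbf 1,g]$.

**Lemma 3.** *For each $\eta>0$ there are $c,C$ such that, for large $n$ and with probability at least $1-\eta$, we have $\hat\theta_\circ\ne0$ and the following hold at the minimizer.*

(a) $\sigma^2\le Ch$, $\ \sum\alpha_i\le Cp$, $\ |u|^2\ge cn$, $\ |g|^2\le Cn$, $\ \|g\|_\infty\le C\log^{3/2}n$, *and* $\sum\alpha_ig_i^2\le Cp\log n$.

(b) $Q(t,\tau):=\sum_iJ_i((Bt)_i,\tau)\ge cp(|t|^2+\tau^2)$ *for all* $(t,\tau)\in\mathbb R^2\times\mathbb R$.

(c) $\prod_i\kappa_i(\zeta)\le(1-\zeta^2)^{-(1-c)q/2}$ *for all* $|\zeta|<1$.

*Proof.* We discard finitely many events of arbitrarily small probability, at the price of changing the constants.

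**Step 1: uniform bounds.** Consider intersections of three half-spaces in the space of $(\varepsilon_i,X_i)$. Their empirical frequencies differ by at most $C\sqrt h$ from their probabilities under $f_n\otimes\mathcal N(0,I_p)$. Indeed, given $\varepsilon$, the Vapnik–Chervonenkis inequality for independent variables bounds the deviation from the conditional mean. That mean is within $\Delta_n$ of the stated probability, because sections of convex sets are intervals. Since $f_n$ is bounded, it follows that

$$\sum_i\alpha_i\le Cn\sigma(\sigma+\sqrt h)\quad\text{for all }(\theta,s). \tag{4.7}$$

Gaussian norm bounds give $\max_i|X_i|^2\le Cp$ and $\|X\|\le3\sqrt n$. With a union bound, they also show that every submatrix of $k=\lceil n\sqrt h\rceil$ rows has squared norm at most $Ck\log(e/h)$. If $\sigma\le C\sqrt h$, the weights $\alpha_i$ are at most $C\sqrt h$ and their sum is at most $Ck\sqrt h$. Hence in that case

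$$\sum_i\alpha_i(X_i'\delta)^2\le Cp\log(e/h)\,|\delta|^2\quad\text{for all }\delta. \tag{4.8}$$

**Step 2: localization and curvature.** We prove (c), and we show that for some $M$ the minimizer lies in

$$\mathcal B=\{|\theta|\le M\sqrt h,\ |s-\tfrac12\log h|\le M\}.$$

We also show that, everywhere on $\mathcal B$,

$$\sum_iJ_i(X_i'\delta,\tau)\ge cp(|\delta|^2+\tau^2)\quad\text{for all }(\delta,\tau). \tag{4.9}$$

*Case $h_0=0$.* Choose $K$ with $\rho''([-K,K])>0$. Let $|\theta|\le1$, $|y|\le K$ and $l\le1$. The event $\{|r_1-y|\le l,\ |X_1'\delta|\ge|\delta|/2\}$ has probability at least $cl$ under $f_n\otimes\mathcal N(0,I_p)$. Apply Step 1 and integrate in $y$. For $M'\sigma\le1$ this gives

$$\sum_ik_{M',i}\mathbf 1\{|X_i'\delta|\ge|\delta|/2\}\ge n\sigma(cM'\sigma-C\sqrt h), \tag{4.10}$$

with $c,C$ independent of $M'$.

Let $(\theta,s)$ minimize $\mathcal S$ on $\{|\theta|\le1,\ s\le0\}$. Then $\sum a_i\le p+1$, so Lemma 2 and (4.10) with $M'=1$ give $\sigma\le C\sqrt h$. Hence $s<0$ and $\sum a_i=p+1$, and (4.7) gives $\sigma\ge c\sqrt h$. From $\mathcal S(\theta,s)\le\mathcal S(0,s)$, (2.3), Lemma 2 and (4.7), we get

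$$L_n(\theta):=\frac1n\sum_i\big(\rho(r_i)-\rho(\varepsilon_i)\big)\le Ch .$$

The analogue $L$ of $L_n$ under $f_n\otimes\mathcal N(0,I_p)$ is at least $c|\theta|^2$ on the unit ball. For any given $l$, we have $\sup_{|\theta|\le l}|L_n-L|=O_P(l\sqrt h)$. This follows from the contraction inequality given $\varepsilon$, together with the fact that $y\mapsto\rho(y-w)-\rho(y)$ is monotone and bounded by $\Lambda|w|$.

Take $l=M\sqrt h$ with $M$ large. Then $L_n>Ch$ on the sphere of radius $l$, and by convexity also outside it. So $|\theta|\le M\sqrt h$. The constrained minimizer is thus interior, and equals $(\hat\theta,\hat s)$.

For (4.9), use item 3 of Lemma 2 and (4.10) with $M'$ large. By (4.7) and (4.8), the terms in $\alpha_i^2$ contribute at most $C\sqrt h\log(e/h)\,p(|\delta|^2+\tau^2)$, which is negligible. Finally $\kappa_i(\zeta)\le1+\zeta^2\|F_i-1\|^2$ and $\sum\|F_i-1\|^2\le C\sum\alpha_i^2=o(p)$. This gives (c).

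*Case $h_0>0$.* For a unit vector $\theta$ we have $\mathbb Ee^{-|X_i'\theta|/l}\le Cl$, so $\mathbb P(\|X\theta\|_1\le4ln)\le(Cl)^n$. The unit sphere has an $l$-net with at most $(3/l)^{p+1}$ points. Since $h_0<1$, a small enough $l$ gives $\|X\theta\|_1\ge ln|\theta|$ for all $\theta$. On the other hand, any $\eta'n$ coordinates contribute at most $3\sqrt{\eta'}\,n|\theta|$ to this norm.

Fix $\vartheta\in(h_0,1)$, then $\eta'$ small, then $K$ such that at most $\eta'n$ indices have $|\varepsilon_i|>K$. For these indices use $R(r_i,s)\ge\rho(\varepsilon_i)-\Lambda|X_i'\theta|$, and for the others use (4.4). We obtain

$$\mathcal S(\theta,s)-\sum_i\rho(\varepsilon_i)\ge cn(|\theta|+|s|)-Cn .$$

At $(0,0)$ the left side is at most $\Lambda n$. So the minimizer lies in some $\mathcal B$.

On $\mathcal B$, at least $(1-2\eta')n$ of the points $(r_i,s)$ lie in a fixed compact set, on which $J$ is uniformly positive definite. The corresponding coordinates of $X\delta$ have $\ell^1$ norm at least $cn|\delta|$. By the Cauchy–Schwarz inequality, (4.9) follows.

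For (c), consider $2\log\kappa(\zeta)/|\log(1-\zeta^2)|$. This function of $(r,s,\zeta)$ extends continuously to $\zeta\in[-1,1]$, with value $a^2$ at $0$ and value $0$ at $\pm1$. By (4.5) it is everywhere smaller than $a$. So it is at most $a-c$ on the compact set. By (4.6), its sum over $i$ is at most $p+1-cn$, which gives (c).

**Step 3: removing one observation.** By (4.9) and $H\ge J$, the function $\mathcal S$ is $c$-strongly convex on $\mathcal B$ for the norm $(n|\theta|^2+ps^2)^{1/2}$. Its $i$-th term is $C\sqrt h$-Lipschitz for this norm. Let $(\theta^{(i)},s^{(i)})$ minimize over $\mathcal B$ the criterion without that term. It is within $C\sqrt h$ of $(\hat\theta,\hat s)$ in this norm, so

$$|X_i'(\hat\theta-\theta^{(i)})|\le Ch .$$

Given $\varepsilon$, the vector $\theta^{(i)}$ is independent of $X_i$ and has norm at most $M\sqrt h$. Hence $\|X\hat\theta\|_\infty\le C\sqrt{h\log n}$.

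By (2.3) and convexity, there is $K_1$ such that $\partial_rR(r,s)\ge c$ for $r\ge K_1$ and all $s$ occurring in $\mathcal B$. Since $\mathbb E[(X_i'\theta^{(i)})^2\mid\varepsilon]\le M^2$, Markov's inequality shows that, for $K_2$ large, at least half of the indices with $\varepsilon_i\ge K_1+K_2$ have $X_i'\hat\theta\le K_2$. There are at least $cn$ such indices. Thus $|u|^2\ge cn$.

**Step 4: a lower bound on $|\hat\theta_\circ|$.** At a point of $\mathcal B$ with $\theta_\circ=0$, the vector $u$ does not depend on $X_\circ$, and again $|u|^2\ge cn$. So $|X_\circ'u|\ge c\sqrt{np}$ outside an event of conditional probability $e^{-cp}$. A net of polynomial size makes this uniform in the two parameters $(\theta_0,s)$.

The gradient of $\mathcal S$ in $\theta_\circ$ therefore has norm at least $c\sqrt{np}$ at $(\hat\theta_0,0,\hat s)$, and it vanishes at the minimizer. By (4.8), the Hessian in $\theta$ is at most $Cn\log n$ on $\mathcal B$. Hence $|\hat\theta_\circ|\ge c\sqrt h/\log n$, and Step 3 gives the bound on $\|g\|_\infty$. The rest of (a) and (b) follows from $\|X\|\le3\sqrt n$ and (4.7)–(4.9). ∎

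### 4.4 The law of the design given the minimizer

Complete $\hat\theta_\circ/|\hat\theta_\circ|$ by a uniformly chosen orthonormal basis of its orthogonal complement. In these coordinates $X=[B,G]$, where $G$ is an $n\times q$ matrix.

The event of Lemma 3 depends only on $(\varepsilon,\hat\theta,\hat s,g)$. From now on we condition on these variables, with values in that event. The limits below hold along every sequence of such values, and hence uniformly.

Put $\bar u=u/|u|$, so that $\|\bar u\|_\infty\le Cn^{-1/2}$, and put $D=\operatorname{diag}(a_i/v_i)$. Let $\mathbb P_0$ be the law under which the columns of $G$ are i.i.d. $\mathcal N(0,I-\bar u\bar u')$.

**Lemma 4.** *The conditional law $\mathbb P_1$ of $G$ is proportional to $\det\nabla^2\mathcal S(\hat\theta,\hat s)\,d\mathbb P_0$. Moreover, $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le C$ and $\operatorname{Var}_{\mathbb P_0}\log\det(G'DG)\le C$.*

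*Proof.* Fix $n$ and $\varepsilon$, and let $N$ be an independent standard Gaussian vector of $\mathbb R^{p+2}$. The map $\nabla\mathcal S$ is a diffeomorphism onto a neighbourhood of $0$. So the solution $z_l$ of $\nabla\mathcal S(z)=lN$ exists for small $l$, and tends to $(\hat\theta,\hat s)$ as $l\to0$. Given $X$, it has the subprobability density

$$(2\pi l^2)^{-(p+2)/2}\exp\big(-|\nabla\mathcal S(z)|^2/2l^2\big)\det\nabla^2\mathcal S(z).$$

For fixed $z$, decompose $X_\circ$ into $(g,G)$ as above. The residuals depend only on $(z,g)$, and the only block of $\nabla\mathcal S(z)$ that involves $G$ is $-G'u$. Given $(z_l,g)$, the matrix $G$ thus has the law with i.i.d. columns $\mathcal N(0,(I+uu'/l^2)^{-1})$, weighted by the polynomial $\det\nabla^2\mathcal S$.

This law is weakly continuous in $(z,g,l)$, up to $l=0$, on the open set where $\theta_\circ\neq0$, $u\ne0$ and $B$ has rank two. Indeed, at $l=0$ the weight is still almost surely positive, because $q+2<n$. Letting $l\to0$ against bounded continuous test functions supported in this set proves the first claim.

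By taking a Schur complement, the weight is a constant times $\det(G'SG)$, where $0\le S\le D$ and $D-S$ has rank at most three. Write $G=(I-\bar u\bar u')\tilde G$, with $\tilde G$ standard Gaussian. Both determinants of the lemma then have the form $\mathcal D=\det(\tilde G'V\tilde G)$, with $0\le V\le CI$. By interlacing, the $j$-th largest eigenvalue of $V$ is at least the $(j+4)$-th largest of the $a_i$.

Let $\mathcal D_j$ be the same determinant without the column $\tilde G_j$. Then $\mathcal D=\mathcal D_j\,\tilde G_j'V_j\tilde G_j$. Here $V_j=V^{1/2}\Pi_jV^{1/2}$, where $\Pi_j$ is a projector of corank $q-1$ independent of $\tilde G_j$. By (4.6) and $a_i\le1-c$,

$$\operatorname{tr}V_j\ge p+1-(q+3)\max_ia_i\ge cq .$$

Differentiation gives

$$|\nabla\log\mathcal D|^2\le4\|V\|\operatorname{tr}(\tilde G'V\tilde G)^{-1}=4\|V\|\sum_j\mathcal D_j/\mathcal D .$$

Since $\mathbb E\mathcal D\ge cq\,\mathbb E\mathcal D_j$, the Gaussian logarithmic Sobolev inequality bounds the divergence by $C$. Also

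$$\mathbb E(\mathcal D_j/\mathcal D)=\mathbb E\int_0^\infty\det(I+2yV_j)^{-1/2}dy\le\int_0^\infty(1+Cy)^{-cq}dy\le C/q,$$

so the Gaussian Poincaré inequality bounds the variance. ∎

For any event $E$ we have $\mathbb P_1(E)\le(\mathrm{KL}+\log2)/\log(1/\mathbb P_0(E))$. It is therefore enough to prove Theorem 1 under $\mathbb P_0$. We work under $\mathbb P_0$ in the next two subsections.

### 4.5 A second moment computation

For a family $K=(K_1,\dots,K_n)$ of functions, let $A[K]$ be the average of $\prod_iK_i((Ge)_i)$ over the unit vectors $e\in\mathbb R^q$. Define

$$F_i^\circ(x)=v_i^{-1/2}e^{-a_ix^2/2v_i},\qquad W=A[F^\circ],\qquad\bar v=\sum_i\bar u_i^2v_i\in[c,1].$$

The measures $F_i\gamma$ and $F_i^\circ\gamma$ have the same mass, mean and variance.

Call $K$ *admissible* if each $K_i$ is log-concave, with $\mathbb EK_i(\xi)=1$ and $|(\log K_i)'(x)|\le C(1+|x|)$, and if

$$\sum_i\|K_i-F_i\|^2\le C\quad\text{or}\quad\sum_i\|K_i-F^\circ_i\|^2\le C .$$

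For such a family, the number $\beta(K)=\sum_i\bar u_i\mathbb E[\xi K_i(\xi)]$ is bounded.

**Lemma 5.** *We have $\mathbb EW^2\le C$. For admissible $K$, we have $A[K]-e^{-\beta(K)^2/2\bar v}\,W\to0$ in $L^2$.*

*Proof.* Let $K$ and $K^*$ be admissible, with Hermite coefficients $c_{ik}$ and $c^*_{ik}$. Let $\zeta$ be the scalar product of two independent uniform unit vectors of $\mathbb R^q$. Its density is at most $C\sqrt q(1-\zeta^2)^{(q-3)/2}$. By Bayes' formula,

$$\mathbb E\big(A[K]A[K^*]\big)=\mathbb E_\zeta\Big[2\pi\,\pi_\zeta(0)\prod_i\tilde\kappa_i(\zeta)\Big],\qquad\tilde\kappa_i(\zeta)=\sum_kc_{ik}c^*_{ik}\zeta^k. \tag{4.11}$$

Here $\pi_\zeta$ is the density of $\sum_i\bar u_i(x_i,y_i)$, where the pairs $(x_i,y_i)$ are independent, with densities

$$K_i(x)\,K_i^*\big(\zeta x+\sqrt{1-\zeta^2}\,y\big)/\tilde\kappa_i(\zeta)$$

with respect to $\gamma\otimes\gamma$.

Admissibility gives $K_i\le Ce^{C|x|}$, and $K_i\ge c$ on $[-2,2]$. So $\tilde\kappa_i\ge c$, and the pairs have bounded moments and bounded Fisher information. By the Cramér–Rao inequality, their covariances are at least $cI$. Since $\pi_\zeta$ is log-concave, it follows that $\pi_\zeta(0)\le C$.

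Let $\epsilon_i$ be the distance from $K_i$ to its reference function, $F_i$ or $F_i^\circ$, and define $\epsilon_i^*$ likewise. Then $|c_{i1}|\le\epsilon_i$. By Lemmas 2 and 3, $\sum\|K_i-1\|^2\le Cq$.

*Small overlaps, $|\zeta|\le M/\sqrt q$.* The numbers $e_i=|\zeta c_{i1}^*|+\zeta^2\|K_i^*-1\|$ satisfy $\sum e_i^2=O(1/q)$. The Hermite expansion gives $|\tilde\kappa_i-1|\le Ce_i$ and $|\mathbb Ex_i-c_{i1}|\le Ce_i$. It also gives

$$\sum_i\log\tilde\kappa_i(\zeta)=\tfrac12\zeta^2\sum_ia_i^2+o(1).$$

Using the symmetric bound for $\zeta x_i+\sqrt{1-\zeta^2}y_i$, we see that $\pi_\zeta$ has mean $(\beta(K),\beta(K^*))+o(1)$. The covariance of $(x_i,y_i)$ is $v_iI+O(|\zeta|+\epsilon_i+\epsilon_i^*)$, so that of $\pi_\zeta$ is $\bar vI+o(1)$.

Since $\|\bar u\|_\infty\to0$, Lyapunov's central limit theorem applies. Log-concave densities that converge weakly to a continuous density converge uniformly [7, Proposition 2]. Therefore

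$$2\pi\,\pi_\zeta(0)=\bar v^{-1}e^{-(\beta(K)^2+\beta(K^*)^2)/2\bar v}+o(1).$$

Now expand $\mathbb E\big(e^{\beta(K)^2/2\bar v}A[K]-W\big)^2$ by (4.11). The contributions of small overlaps are bounded, and they cancel up to $o(1)$.

*Large overlaps, $|\zeta|>M/\sqrt q$.* The cross term of the square is negative, so we need only treat $K^*=K$. The family $F$ satisfies Lemma 3(c). So does $F^\circ$, because its kernels are

$$(1-a_i^2\zeta^2)^{-1/2}\le(1-\zeta^2)^{-a_i^2/2}$$

and $a_i\le1-c$. The kernel $\tilde\kappa_i$ exceeds the reference kernel by at most $\epsilon_i^2+\zeta^2\epsilon_i(\epsilon_i+2\|K_i-1\|)$. Hence

$$\prod_i\tilde\kappa_i(\zeta)\le Ce^{C\sqrt q\,\zeta^2}(1-\zeta^2)^{-(1-c)q/2}.$$

Large overlaps therefore contribute at most $C\sqrt q\int_{|\zeta|>M/\sqrt q}e^{-cq\zeta^2}d\zeta$. Let $n\to\infty$ and then $M\to\infty$. ∎

### 4.6 Proof of Theorem 1

**Step 1: reduction to two integrals.** Substitute $\theta=\hat\theta-\sigma(t,\delta)$, with $t\in\mathbb R^2$ and $\delta\in\mathbb R^q$. Since $X'u=0$,

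$$Z_n=\sigma^{p+1}e^{-\sum R_i}\,I,\qquad I=\int\prod_iF_i\big((Bt+G\delta)_i\big)\,dt\,d\delta .$$

We compare $I$ with the Gaussian integral

$$I^\circ=\int\prod_iv_i^{-1/2}e^{-\frac12H_i((Bt+G\delta)_i,\tau)}\,dt\,d\delta\,d\tau=\frac{(2\pi)^{(p+2)/2}}{\sigma^{p+1}\big(\prod_iv_i\cdot\det\nabla^2\mathcal S\big)^{1/2}} .$$

Put $\Sigma=\sum a_iv_i$, which lies between $cp$ and $p+1$. The theorem is the statement

$$I/I^\circ=(1+o_P(1))\sqrt{\Sigma/\pi}. \tag{4.12}$$

**Step 2: the integrands near the centre.** Use polar coordinates, with $|\delta|=e^\tau$ in $I$ and $|\delta|=e^{\tau'}$ in $I^\circ$. Let $\omega$ be the area of the unit sphere of $\mathbb R^q$. Fix $M$, and suppose that $Q(t,\tau)\le M$ and $p\tau'^2\le M$. Put $\mu=Bt$ and $n_i=|\mu_i|+|\tau|+|\tau'|$. Lemma 3 and (2.1) give

$$\sigma^2\sum n_i^2\le C,\qquad\sum\alpha_in_i^2\le C\log n,\qquad\max_in_i\le\frac{C\log^{3/2}n}{\sqrt p},\qquad\sum\alpha_in_i^3\to0. \tag{4.13}$$

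Consider the two families of functions

$$x\mapsto F_i(\mu_i+e^\tau x)\qquad\text{and}\qquad x\mapsto v_i^{-1/2}e^{-\frac12H_i(\mu_i+e^{\tau'}x,\tau)} .$$

By Lemma 2, the logarithm of the $\gamma$-integral of the first is

$$-a_i\tau-\tfrac12J_i(\mu_i,\tau)+O(\alpha_in_i^3).$$

By (4.2), that of the second is

$$-\tfrac12\log(v_i+a_ie^{2\tau'})-\tfrac12\min_x\big\{H_i(x,\tau)+e^{-2\tau'}(x-\mu_i)^2\big\}=-a_i\tau'-a_iv_i\tau'^2-\tfrac12J_i(\mu_i,\tau)+O(\alpha_in_i^3).$$

After normalization, the two functions are within $C\sigma n_i$ of $F_i$ and $F_i^\circ$ respectively, in $L^2(\gamma)$. By (4.13), both normalized families are admissible. Their first Hermite coefficients are $e^\tau\partial_\mu\Psi_i(\mu_i,\tau)$ and $e^{\tau'}(b_i\tau-a_i\mu_i)/(v_i+a_ie^{2\tau'})$. Both are equal to $b_i\tau-a_i\mu_i+O(\alpha_in_i^2)$.

Define the quadratic form

$$Q^*(t,\tau)=Q(t,\tau)+\frac1{\bar v}\Big(\sum_i\bar u_i(b_i\tau-a_i\mu_i)\Big)^2 .$$

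Positivity of $J_i$ gives $(a_i\mu_i-b_i\tau)^2\le a_iJ_i(\mu_i,\tau)$, so $Q\le Q^*\le CQ$. Since $\sum a_i=q+2$, the polar Jacobians $e^{q\tau}$ and $e^{q\tau'}$ cancel the linear terms above up to $o(1)$. By Lemma 5, the integrands of $I$ and $I^\circ$, integrated over the sphere, are therefore

$$\omega e^{-Q^*(t,\tau)/2}\big(W+o_{L^2}(1)\big)\qquad\text{and}\qquad\omega e^{-Q^*(t,\tau)/2-\Sigma\tau'^2}\big(W+o_{L^2}(1)\big), \tag{4.14}$$

uniformly in the region considered. The same random factor $W$ appears in both.

**Step 3: $1/W$ is bounded in probability.** Let $T=\omega^{-1}\sqrt{\Sigma/\pi}\int\prod_iF_i^\circ((G\delta)_i)\,d\delta$. In polar coordinates, the integrand of $T$ has mean at most

$$C\sqrt p\,(1+e^{\tau'})\exp\Big(q\tau'-\tfrac12\sum_i\log(v_i+a_ie^{2\tau'})\Big).$$

The exponent is concave, and equals $-2\tau'-\Sigma\tau'^2+O(p|\tau'|^3)$ near $0$. So it is at most $-c\sqrt p|\tau'|$ when $|\tau'|\ge p^{-1/2}$. Together with (4.14) at $(t,\tau)=0$, this gives $T=W+o_P(1)$.

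A direct Gaussian computation gives $\mathbb EW=\bar v^{-1/2}\ge1$. Since $\mathbb EW^2\le C$, the Paley–Zygmund inequality gives $\mathbb P_0(W\ge1/2)\ge c$. On the other hand, $T$ is a constant times $\det(G'DG)^{-1/2}$, so $\log T$ has bounded variance by Lemma 4. It follows that $\mathbb E\log T\ge-C$. Hence $1/T$ and $1/W$ are $O_P(1)$.

**Step 4: the tails.** We use the following dilation inequality [14, 9]. There is an absolute constant $C_0$ such that, for every log-concave probability measure $\mathsf m$ in any dimension, every polynomial $P$ of degree at most four and every $M>0$,

$$\mathsf m(|P|>C_0M)\le\mathsf m(|P|>M)^2 .$$

In particular, if $0<\mathsf m(|P|\le C_0M)\le(1+\eta)\,\mathsf m(|P|\le M)$, then $\mathsf m(|P|\le M)\ge1-\eta$.

Apply this to the normalized integrand of $I$, which is log-concave in $(t,\delta)$, with $P=Q\big(t,(|\delta|^2-1)/2\big)$. Where $P$ is bounded, $P=Q(t,\tau)+o(1)$. By (4.14) and Step 3, the part of $I$ over $\{P\le M\}$ is

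$$(1+o_P(1))\,\omega W\int_{Q\le M}e^{-Q^*/2}\,dt\,d\tau .$$

Since $Q^*\ge Q$, the last integral changes by a factor arbitrarily close to $1$ when a large $M$ is replaced by $C_0M$ or by $\infty$. The dilation inequality then gives

$$I=(1+o_P(1))\,\omega W\int_{\mathbb R^3}e^{-Q^*/2}.$$

The same argument applies to $I^\circ$, with $P=Q(t,\tau)+p(|\delta|^2-1)^2$, and gives

$$I^\circ=(1+o_P(1))\,\omega W\sqrt{\pi/\Sigma}\int_{\mathbb R^3}e^{-Q^*/2}.$$

This proves (4.12) under $\mathbb P_0$, and by Lemma 4 under $\mathbb P_1$. Since $\eta$ in Lemma 3 is arbitrary, the theorem follows. ∎

### 4.7 Proof of Corollary 1

Fix $m$. By Gaussian regression, $X_i'\theta^*$ is an affine function of the variables of $m$, plus an independent Gaussian variable of bounded variance. Add this variable to $\varepsilon_i$.

The new noise is independent of the design of $m$, and it belongs to Class RN. Indeed, the convolved densities keep the required bounds. Convolution does not increase $\Delta_n$, and given $\varepsilon$ the new empirical distribution function is uniformly within $O_P(n^{-1/2})$ of its mean. Theorem 1 now gives the first equality and the formula for $P(m\mid Y)$.

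For the second equality, standardize the design, which produces the term $\log\det\Gamma_m$. Compare $\hat\theta$ with a minimizer of $\sum\rho(r_i)$, keeping $s=\hat s$. By (2.3), Lemma 2 and (4.7),

$$0\le\sum_iR_i-\min_\theta\sum_i\rho(r_i)=O_P(p).$$

Also $\sum\log v_i$ and $\log\Sigma$ are $O_P(p)$.

With probability arbitrarily close to one, the form $\sum_iH_i(X_i'\delta,\tau)$ has eigenvalues at least $cp$ by (4.9), and trace at most $C\sum\alpha_i|X_i|^2\le Cp^2$. Its log-determinant is thus $(p+2)\log p+O_P(p)$. Since $2\hat s=\log(p/n)+O_P(1)$, we obtain $\log\det\nabla^2\mathcal S=(p+1)\log n+O_P(p)$. Substituting in (2.4) ends the proof. ∎
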